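\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ce}{\mathrm{CE}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\bins}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\est}{\hat{\mathcal{E}}^2}
\newcommand{\round}{\mathrm{Round}}
\newcommand{\id}{\mathrm{id}}

\title{Optimal Uncertainty Calibration at a Parametric Cost in Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recalibration method should make a model's probabilities trustworthy while preserving its accuracy. The scaling-binning calibrator of Kumar, Liang and Ma needs few samples, but its guarantee is useful only if the scaling family contains a well-calibrated function. We remove this requirement. Given any scaling function $g$, a budget of $B$ output values and $n$ samples from any distribution, the \emph{shrink-and-merge calibrator} has squared calibration error at most $\min\{\ce(g)^2+O(1/n),\,O(B/n),\,O(n^{-2/3})\}$, and its mean-squared error exceeds that of $g$ by only $O(1/B^2+1/n)$. At an accuracy cost of order $1/n$, the best earlier assumption-free rate we know of was $\widetilde O(n^{-1/2})$, proved for online forecasting. We also prove a lower bound showing that all three terms in the minimum are needed, and that the constant $1$ in front of $\ce(g)^2$ cannot be reduced.
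\end{abstract}

\section{Introduction}

A lender whose model assigns a 5\% default probability to 2,000 loans will budget for about 100 defaults. That budget is sound only if the model is calibrated. A common remedy for a miscalibrated model is to pass its output through a function fitted from a small family $\G$, as in Platt scaling~\cite{platt} and temperature scaling~\cite{guo}. Kumar, Liang and Ma~\cite{klm} proposed to also average the fitted function over $B$ bins. Their main theorem says that, under regularity conditions on $\G$, the resulting calibrator $h$ satisfies
\begin{equation}\label{eq:klm}
\ce(h)^2\le 2\min_{g\in\G}\ce(g)^2+\epsilon^2
\qquad\text{once}\qquad n\ge c\Big(B\log B+\frac{\log B}{\epsilon^2}\Big).
\end{equation}
Here $\ce$ is the calibration error, and $c$ depends on $\G$, the distribution and the failure probability. If $\G$ is a poor fit, no amount of data makes this bound small. Can we guarantee calibration for every distribution and still keep the accuracy of scaling?

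Existing guarantees give up part of one goal or the other (Table~\ref{tab}). Tuned histogram binning~\cite{sun} and the online method of Hu, Tian and Yang~\cite{hty} reach squared calibration error about $n^{-2/3}$, but they may add as much to the mean-squared error (MSE). Fitting a few parameters costs only about $1/n$. The online method of Chen, Huang, Jordan and Luo~\cite{chjl} keeps the cost near $1/n$, but its squared calibration error is about $n^{-1/2}$.

\emph{We show that with i.i.d.\ data both of the better rates are attainable together}: squared calibration error $O(n^{-2/3})$ at an MSE cost of $O(1/n)$, for every distribution and without logarithmic factors (Theorem~\ref{thm:main}). For example, calibration error $\epsilon$ at MSE cost $\epsilon^3$ takes $O(\epsilon^{-3})$ samples, whereas the rates of~\cite{chjl} and~\cite{hty} call for about $\epsilon^{-4}$ and $\epsilon^{-4.5}$. The same calibrator also improves \eqref{eq:klm} directly: the factor $2$ becomes $1$, and $c/\epsilon^2$ samples suffice for every $B$ (Corollary~\ref{cor:family}).

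\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Squared calibration error & Excess MSE\\
\midrule
Scaling-binning~\cite{klm}, $n\gtrsim B\log B$ & $2\gamma^2+O(\log B/n)$ & $O(1/B)$\\
Histogram binning~\cite{sun} & $\widetilde O(B/n)$ & $\widetilde O(1/B^2+B/n)$\\
Chen et al.~\cite{chjl} & $\widetilde O(n^{-1/2})$ & $\widetilde O(1/n)$\\
Hu et al.~\cite{hty} & $\widetilde O(n^{-2/3})$ & $\widetilde O(n^{-2/3})$\\
\midrule
Theorem~\ref{thm:main} & $\min\{\gamma^2+O(1/n),\,O(B/n),\,O(n^{-2/3})\}$ & $O(1/B^2+1/n)$\\
\bottomrule
\end{tabular}
\caption{Guarantees relative to a function with calibration error $\gamma$, at constant failure probability. The MSE bound of~\cite{sun} assumes a monotone, smooth regression function and is relative to that function. The bounds of~\cite{chjl,hty} are per-round averages for randomized forecasters. They hold for adversarial sequences, which we do not treat.}
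\label{tab}
\end{table}

The calibrator starts with fine bins and tests whether its current model is calibrated. \emph{A failed test pays for coarser bins.} It shows that a small step toward the bins' label averages lowers the MSE, and we spend that saving on merging bins. Either some test passes, or so few bins remain that histogram binning finishes the job.

Finally, \emph{we prove that the calibration rate is optimal} among methods with this accuracy, even those that randomize or use infinitely many outputs (Theorem~\ref{thm:lower}).

\section{Setup and background}

\subsection{Binary classification}

Let $Z\in[0,1]$ be the score of a trained model and $Y\in\{0,1\}$ the label. Their joint distribution $P$ is arbitrary. We write $\eta(Z)=\E[Y\mid Z]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Functions are Borel, and function families satisfy the usual measurability conditions. The letter $C$ denotes a universal constant that may change between occurrences.

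\begin{definition}[Calibration error and MSE]
For $h:[0,1]\to[0,1]$, let $\ce(h)=\|h(Z)-\E[Y\mid h(Z)]\|$ and $\mse(h)=\|h(Z)-Y\|^2$.
\end{definition}

Top-label and marginal calibration of multiclass models reduce to this binary setting~\cite{klm}.

\subsection{Recalibration}

A recalibration method maps $n$ independent samples from $P$ to a function $h$. Calibration by itself is easy, since the constant function equal to the mean label has $\ce^2=O(1/n)$. We therefore always bound the MSE as well.

A \emph{binning scheme} $\bins$ is a finite partition of $[0,1]$ into bins, which need not be intervals. Bins of probability zero are ignored. Let $u_\bins$ denote the conditional expectation of $u(Z)$ given the bin of $Z$. If $h$ is constant on each bin, then orthogonality and Jensen's inequality give
\begin{equation}\label{eq:pyth}
\mse(h)=\|h-\eta_\bins\|^2+\mse(\eta_\bins),\qquad \ce(h)\le\|h-\eta_\bins\|.
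\end{equation}
Both statements hold for every $h$ if $\eta_\bins$ is replaced by $\eta$, and $\ce(h)=\|h-\eta\|$ when $h$ is injective. If the bin of $z$ is determined by $g(z)$, then Jensen's inequality also gives, as in~\cite[Proposition 3.3]{klm},
\begin{equation}\label{eq:jensen}
\|g_\bins-\eta_\bins\|\le\ce(g).
\end{equation}

\section{How calibrated can an accurate model be?}\label{sec:lower}

We first identify the best guarantee one could hope for. The reference function here is the identity $\id$, which belongs to the temperature scaling family and to the Platt family on logits. In this section $h$ may be randomized: its prediction $H$ is drawn from a distribution depending on $Z$, and $H$ replaces $h(Z)$ in the definitions.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $n\ge1$, $\tau\in(0,1]$ and $\gamma>0$ satisfy $\gamma^2\le c\min\{\tau^{-1/2},n^{1/3}\}/n$. For every method using $n$ samples, there is a distribution with $\ce(\id)=\gamma$ under which, with probability at least $1/4$,
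\[
\mse(h)>\mse(\id)+\tau\qquad\text{or}\qquad \ce(h)^2>(1-\alpha)\gamma^2 .
\]
\end{theorem}

So a method with excess MSE $O(1/B^2+1/n)$ has squared calibration error $\Omega(\min\{\gamma^2,B/n,n^{-2/3}\})$ in the worst case over distributions with $\ce(\id)\le\gamma$. The proof, in Appendix~\ref{app:lower}, shifts the true probability up or down by $\gamma$ on each of many intervals. An accurate model cannot pool different intervals, so improving its calibration requires learning the signs of the shifts.

The accuracy cost $1/B^2$ is unavoidable with $B$ outputs. If $Z$ is uniform on $[0,1]$ and $\eta=\id$, the excess MSE is a quantization error, which is at least $1/(12B^2)$. Bins chosen without looking at the labels can cost much more.

\begin{example}\label{ex}
Let $Z$ be uniform on $[1/4,3/4]$, let $g=\id$, and let $\bins$ consist of $B$ intervals of equal mass. Set $\eta(z)=z+1/4$ on the upper half of each bin and $\eta(z)=z-1/4$ on the lower half. Then $\eta_\bins=g_\bins$, so every $h$ that is constant on these bins has
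\[
\mse(h)-\mse(g)\ge \|g-g_\bins\|^2+2\langle g-g_\bins,\eta-g\rangle\ge\frac1{16B}.
\]
\end{example}

\section{The shrink-and-merge calibrator}\label{sec:main}

Example~\ref{ex} suggests using the labels to place the bin boundaries. One fitted threshold is enough.

\begin{definition}[Fitted rounding]
Given $u:[0,1]\to[0,1]$, an integer $M\ge1$, a set $L\subseteq[0,1]$ and $\theta\in[0,1)$, let $u_\theta=\lfloor Mu+\theta\rfloor/M$ on $L$ and $u_\theta=u$ elsewhere. Given a sample, $\round(u,M,L)$ is a function $u_\theta$ of least empirical MSE. We omit $L$ when $L=[0,1]$.
\end{definition}

\subsection{Algorithm}

The inputs are $n$ samples, the budget $B$ and a failure probability $\delta$. Put $t=\log(24/\delta)$. If $B=1$ or $n<88t$, output the mean label. Otherwise let $N$ be the largest power of $8$ with $11N\le n$, and set
\[
M^*=\min\{B-1,\sqrt{N/t}\},\qquad K=\min\{\lfloor M^*\rfloor,N^{1/3}\},\qquad J=\lfloor\log_{16}(M^*/K)\rfloor .
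\]
The finest grid has size $M=16^JK$, and the target squared calibration error is of order $\rho=(K+t)/N$. Every operation below uses fresh samples, and Steps 2--5 use at most $11N$ in total.

\medskip\noindent\textbf{Step 1 (Scaling):} Obtain $g:[0,1]\to[0,1]$ from separate data, by any method.

\medskip\noindent\textbf{Step 2 (Rounding):} Compute $a=\round(g,M)$ from $N$ samples. Let $\bins$ consist of the level sets of $a$.

\medskip\noindent\textbf{Step 3 (Bin values):} Using $N$ samples, let $b$ equal the average of the values $g(z_i)$ in each bin, with $b=a$ on empty bins. Using $N$ more, let $h^\circ$ minimize the empirical MSE over $\{a+\lambda(b-a):\lambda\in[0,1]\}$.

\medskip\noindent\textbf{Step 4 (Merging light bins):} If $J=0$, set $h_J=h^\circ$. Otherwise draw $N$ samples, and let $L$ be the union of the level sets of $h^\circ$ that receive fewer than $q=256\,tK/64^J$ of them. Compute $h_J=\round(h^\circ,K/2^J,L)$ from $N$ more samples.

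\medskip\noindent\textbf{Step 5 (Verify, shrink, merge):} For $k=J,J-1,\dots,0$, take three batches of $m_k=N/2^k$ samples.
\begin{enumerate}
\item On the first batch, let $\hat y$ equal the average label in each level set of $h_k$, with $\hat y=h_k$ on empty ones.
\item On the second batch, let $\est$ be the average of $(y_i-h_k(z_i))(\hat y(z_i)-h_k(z_i))$. If $\est\le3000\rho$, output $h_k$.
\item Otherwise let $u=h_k+32^{-k}(\hat y-h_k)$. If $k=0$, output $u$. If $k\ge1$, compute $h_{k-1}=\round(u,16^{k-1}K)$ on the third batch.
\end{enumerate}

\subsection{Analysis}

\begin{theorem}[Calibration and MSE bound]\label{thm:main}
There is a universal constant $C$ such that the following holds for every distribution $P$, every $g:[0,1]\to[0,1]$, all integers $n,B\ge1$ and all $\delta\in(0,1)$. The output $h$ takes at most $B$ values, and with probability at least $1-\delta$, writing $t=\log(24/\delta)$,
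\begin{align}
\ce(h)^2&\le\min\Big\{\ce(g)^2,\ \frac{CB}{n},\ \frac{C}{n^{2/3}}\Big\}+\frac{Ct}{n},\label{eq:ce}\\
\mse(h)&\le\mse(g)+\frac{C}{B^2}+\frac{Ct}{n}.\label{eq:mse}
\end{align}
\end{theorem}

For constant $\delta$, Theorem~\ref{thm:lower} matches the minimum in \eqref{eq:ce} up to a constant factor. It also matches the leading constant $1$ when $1/n\ll\ce(g)^2\ll\min\{B/n,n^{-2/3}\}$.

The proof is in Appendix~\ref{app:main}, and the main idea is as follows. Suppose the current model has $D$ bins and squared calibration error $\epsilon^2\le D/n$. The label averages $\hat y$ have squared error about $D/n$, so we cannot simply adopt them. Moving a fraction $\lambda$ of the way toward them lowers the MSE by about $\lambda\epsilon^2-\lambda^2D/n$, which is of order $n\epsilon^4/D$ for the best $\lambda$. Fitted rounding to a grid $16$ times coarser costs about $1/D^2$. The saving therefore covers the cost whenever $D\gtrsim1/(n\epsilon^4)$. For $\epsilon^2\asymp n^{-2/3}$, this lets us continue down to $D\asymp n^{1/3}$, where $\hat y$ is itself calibrated enough. Finer grids leave more slack, so they can use smaller batches and no logarithmic factor appears.

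This calculation breaks down if much of the error lies in bins that the sample rarely visits. Step 4 merges such bins, which is cheap because their total mass is small.

We now include the cost of fitting $g$. Let $\gamma_\G=\inf_{g\in\G}\|g-\eta\|$. When the members of $\G$ are injective, as~\cite{klm} assumes, $\gamma_\G=\inf_{g\in\G}\ce(g)$.

\begin{corollary}[Scaling families]\label{cor:family}
With $n$ samples in total, Step 1 can be implemented so that, with probability at least $1-\delta$,
\[
\ce(h)^2\le\min\Big\{\gamma_\G^2+\kappa,\ C\,\frac{\min\{B,n^{1/3}\}+t}{n}\Big\},\qquad
\mse(h)\le\inf_{g\in\G}\mse(g)+\frac{C}{B^2}+\kappa,
\]
in each of the following cases.
\begin{enumerate}
\item The assumptions of~\cite[Theorem 4.1]{klm} hold, and $\kappa=c/n$ with $c$ depending only on $P$, $\G$ and $\delta$.
\item $\G$ has pseudo-dimension at most $d$, where $1\le d\le n$, $P$ is arbitrary, and $\kappa=C(d\log(en/d)+t)/n$.
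\end{enumerate}
\end{corollary}

The first case strengthens \eqref{eq:klm} under the same assumptions. The second covers Platt scaling with $d=2$. It makes the dependence on the dimension and the failure probability explicit, a kind of guarantee requested in~\cite{klm}. A term of order $1/n$ is unavoidable in both bounds once a parameter is fitted, because for constant $Z$ the task is to estimate the bias of a coin.

\section{Verifying calibration}\label{sec:verify}

The statistic $\est$ in Step 5 is a sample-split relative of the debiased estimator of~\cite{brocker,ferro}. The analysis of that estimator in~\cite{klm} needs every bin to have mass $\Omega(1/B)$, which our bins need not have. We use a soft count of the light bins instead.

\begin{definition}[Light-bin count]
If the bins of $\bins$ have probabilities $p_j>0$, let $\Lambda_m(\bins)=\sum_je^{-mp_j/16}$. For a finite-valued $h$, let $\Lambda_m(h)$ be this quantity for the level sets of $h$.
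\end{definition}

The count is at most the number of bins, and merging bins cannot increase it.

\begin{theorem}[Estimator bound]\label{thm:verify}
Let $h$ take at most $D$ values, and compute $\hat y$ and $\est$ as in Step 5 from two batches of $m$ samples. For $s\ge1$, write
\[
r=\E[Y\mid h]-h,\qquad \xi=\hat y-\E[Y\mid h],\qquad \err=\|r\|=\ce(h),\qquad \nu=\frac{29\,(\Lambda_m(h)+\sqrt{Ds}+s)}{m}.
\]
Then with probability at least $1-6e^{-s}$,
\[
\|\xi\|^2\le\frac{18(D+s)}m,\qquad|\langle r,\xi\rangle|\le\frac{\err^2}8+\nu,\qquad|\est-\err^2|\le\frac{\err^2}4+\nu .
\]
\end{theorem}

The last inequality says that the test is reliable. The first two say that after a failed test, $\hat y-h=r+\xi$ is a descent direction for the MSE. The proof is in Appendix~\ref{app:verify}.

\section{Related work}

Histogram binning~\cite{ze} has distribution-free calibration guarantees~\cite{gr}. Sun, Song and Hero~\cite{sun} balance its calibration against its sharpness, and point out the bias of scaling-binning under misspecification. Isotonic calibration also attains the $n^{-2/3}$ calibration rate~\cite{vdl}. Li and Yang~\cite{ly} find minimax rates for the excess MSE with monotone maps, and note that their lower bounds do not transfer to calibration error.

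Recalibration with a loss guarantee has been studied extensively online~\cite{ke,fh,oks}. The closest results to ours are~\cite{chjl,hty}. In~\cite{chjl} a calibrated forecaster is mixed with the reference, which plays a role similar to one shrinkage step. The lower bound of~\cite{hty} also uses the fact that small excess loss keeps predictions near the reference. It concerns empirical calibration on the realized sequence, with a reference that is perfectly calibrated in the population, so it does not give Theorem~\ref{thm:lower}.

Several of our ingredients are known. Averaging $g$ within bins is the idea of~\cite{klm}, and shrinking noisy means goes back to James and Stein~\cite{js}. Randomizing between grid points at quadratic cost is standard in online calibration~\cite{oks,chjl}, and fitted rounding derandomizes it. Turning a failed calibration check into a drop in squared loss, and rounding between updates, come from multicalibration~\cite{hkrr,gh}. Combining an empirical net with aggregation, as in Corollary~\ref{cor:family}, follows~\cite{rst}. The $\sqrt B$ behavior of debiased statistics is studied in~\cite{klm,tcal}. What we add is the descent through scales, in which each shrinkage step pays for the next coarsening.

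\section{Conclusion}

For every $B$, we determined the optimal worst-case calibration error at MSE cost $O(1/B^2+1/n)$, up to constants and an additive $O(1/n)$ in its square. A single calibrator attains it without knowing how well the scaling family fits. Several questions remain.
\begin{enumerate}
\item \textbf{Online forecasting}: Are the rates $n^{-2/3}$ and $1/n$ jointly attainable against an adversary?
\item \textbf{Smaller accuracy cost}: If $g$ is given rather than fitted, how far below $1/n$ can the cost go at the same calibration rate?
\item \textbf{Structured bins}: Our output need not be monotone in $g$, and its bins need not have comparable masses as they do in~\cite{klm}. What does it cost to require these properties?
\item \textbf{Practice}: We have not optimized constants or run experiments. Can the steps share their samples?
\end{enumerate}

\begin{thebibliography}{99}\small
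\bibitem{platt} J. Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. \emph{Advances in Large Margin Classifiers}, 1999.
\bibitem{guo} C. Guo, G. Pleiss, Y. Sun and K. Weinberger. On calibration of modern neural networks. \emph{ICML}, 2017.
\bibitem{klm} A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. \emph{NeurIPS}, 2019. arXiv:1909.10155.
\bibitem{sun} Z. Sun, D. Song and A. Hero. Minimum-risk recalibration of classifiers. arXiv:2305.10886, 2023.
\bibitem{hty} L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
\bibitem{chjl} Y. Chen, Z. Huang, M. I. Jordan and H. Luo. Calibeating made simple. arXiv:2603.22167, 2026.
\bibitem{brocker} J. Br\"ocker. Estimating reliability and resolution of probability forecasts through decomposition of the empirical score. \emph{Climate Dynamics}, 2012.
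\bibitem{ferro} C. Ferro and T. Fricker. A bias-corrected decomposition of the Brier score. \emph{Q. J. R. Meteorol. Soc.}, 2012.
\bibitem{ze} B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. \emph{ICML}, 2001.
\bibitem{gr} C. Gupta and A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. \emph{ICML}, 2021.
\bibitem{vdl} L. van der Laan, E. Ulloa-P\'erez, M. Carone and A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. \emph{ICML}, 2023.
\bibitem{ly} X. Li and C. Yang. Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488, 2026.
\bibitem{ke} V. Kuleshov and S. Ermon. Estimating uncertainty online against an adversary. \emph{AAAI}, 2017.
\bibitem{fh} D. Foster and S. Hart. ``Calibeating'': beating forecasters at their own game. \emph{Theoretical Economics}, 2023.
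\bibitem{oks} P. Okoroafor, R. Kleinberg and W. Sun. Faster recalibration of an online predictor via approachability. \emph{AISTATS}, 2024.
\bibitem{js} W. James and C. Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.
\bibitem{hkrr} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{gh} I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. \emph{ICML}, 2023.
\bibitem{rst} A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 2017.
\bibitem{tcal} D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: an optimal test for the calibration of predictive models. \emph{JMLR}, 2023.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
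\bibitem{aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NeurIPS}, 2007.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $R=\min\{\tau^{-1/2},n^{1/3}\}$, $\omega=(\alpha/104)^{3/2}$, $D=\lceil\omega R\rceil$ and $c=\alpha\omega/250$. The hypothesis gives $\gamma^2\le cn^{-2/3}$, so $\gamma\le\min\{1/4,1/R\}$.

\textbf{The distributions:} We use an Assouad-type hypercube. Let $Z$ be uniform on $[1/4,3/4]$. Cut this range into $D$ equal intervals, extend the outer ones to cover $[0,1]$, and let $j(v)$ be the index of the interval containing $v$. For $\sigma\in\{\pm1\}^D$, put $S=\sigma_{j(Z)}$ and define $P_\sigma$ by $\E[Y\mid Z]=Z+\gamma S$. Then $\ce(\id)=\gamma$. Say that $h$ \emph{succeeds} for $\sigma$ if neither inequality in the theorem holds under $P_\sigma$. Fix such a pair $h,\sigma$.

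\textbf{The prediction reveals the interval:} The MSE condition reads $\|H-Z-\gamma S\|^2\le\gamma^2+\tau$. Hence $\|H-Z\|\le2\gamma+\sqrt\tau\le3/R$. Let $w=\omega^{-1/3}/R$. If $j(H)\ne j(Z)$, then $Z$ is within $w$ of one of the $D-1\le\omega R$ cut points, or $|H-Z|\ge w$. So
\[
\prob(j(H)\ne j(Z))\le4\omega Rw+\frac9{R^2w^2}=13\omega^{2/3}=\frac\alpha8 .
\]
It follows that $\|S-\E[S\mid H]\|^2\le\|S-\sigma_{j(H)}\|^2\le\alpha/2$.

\textbf{Calibration reveals the signs:} Define $\psi=(H-\E[Z\mid H])/\gamma$ and $\beta_i=\E[\psi\mid j(Z)=i]$. The law of $(Z,H)$ does not involve $\sigma$, so $\beta\in\mathbb R^D$ is determined by $h$ alone. Since $\ce(h)=\gamma\|\psi-\E[S\mid H]\|$, Jensen's inequality and orthogonality give
\[
\frac1D|\sigma-\beta|^2\le\|S-\psi\|^2=\|S-\E[S\mid H]\|^2+\frac{\ce(h)^2}{\gamma^2}\le1-\frac\alpha2,
\]
where $|\cdot|$ is the Euclidean norm. Expanding the square, success implies the event
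\[
F=\{\sigma\cdot\beta-|\beta|^2/2\ge\alpha D/4\}.
\]

\textbf{The signs cannot be learned:} Draw $\sigma$ uniformly. Let $Q_1$ be the joint law of $\sigma$, the sample and the method's randomness when the sample comes from $P_\sigma$. Let $Q_0$ be their law when the sample instead has $\E[Y\mid Z]=Z$. The divergence of $\mathrm{Bernoulli}(z\pm\gamma)$ from $\mathrm{Bernoulli}(z)$ is at most $\gamma^2/(z(1-z))$, so
\[
I:=\mathrm{KL}(Q_1\,\|\,Q_0)\le6n\gamma^2\le6cR\le6cD/\omega .
\]
Under $Q_0$, $\beta$ is independent of $\sigma$. Symmetry gives $Q_0(F)\le1/2$. Since $\E_\sigma e^{\sigma\cdot\beta}\le e^{|\beta|^2/2}$, Markov's inequality gives $Q_0(F)\le e^{-\alpha D/4}$.

Suppose $Q_1(F)\ge3/4$. Pinsker's inequality gives $I\ge1/8$, and data processing gives $I\ge\frac34\cdot\frac{\alpha D}4-\log2$. Therefore
\[
\frac{3\alpha D}{16}\le(1+8\log2)I\le7I\le\frac{42\,\alpha D}{250},
\]
which is false. So $Q_1(F)<3/4$, and for some $\sigma$ the method succeeds with probability less than $3/4$.
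\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We write $\hat\E$ for an average over $m$ samples, and use the following standard inequalities.
\begin{itemize}
\item (Chernoff) A binomial $X$ satisfies $\prob(X\le\E X/2)\le e^{-\E X/8}$. If $\E X\le q/2$, then $\prob(X\ge q)\le e^{-q/6}$.
\item (Bernstein) If $|X|\le1$, then $|\hat\E X-\E X|\le\|X\|\sqrt{2s/m}+s/m$ with probability at least $1-2e^{-s}$.
\item A centered sub-Gaussian $X$ with variance proxy $v$ satisfies $\E e^{X^2/(4v)}\le\sqrt2$.
\end{itemize}

\subsection{Calibration and MSE bound (Proof of Theorem~\ref{thm:main})}

We treat the steps in order and then combine them. Each operation uses fresh samples, so each lemma can be applied conditionally on everything computed earlier.

Until the final proof, assume $B\ge2$ and $n\ge88t$. Then $N>n/88\ge t\ge1$, so $M^*\ge1$, $K\ge1$ and $M^*/16<M\le M^*$. If $K=\lfloor M^*\rfloor$, then $J=0$. Combining this with $M^2\le N/t$, we get
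\begin{equation}\label{eq:param}
J\ge1\quad\Longrightarrow\quad N=K^3\ \text{ and }\ 256^J\,t\le K .
\end{equation}
In that case $K$ is a power of two, so $K/2^J$ and all the $m_k$ are integers.

\medskip\noindent\textbf{Step 2}: The cost of fitted rounding is quadratic in the grid spacing.

\begin{lemma}[Fitted rounding]\label{lem:round}
Fix $u$, $L$, any integer $M\ge1$ and $s\ge1$, and let $p=\prob(Z\in L)$. With $m$ samples, with probability at least $1-2e^{-s}$,
\[
\mse(\round(u,M,L))\le\mse(u)+17\Big(\frac p{M^2}+\frac sm\Big).
\]
\end{lemma}

\begin{proof}
Rounding changes the MSE by at most $p$, so we may assume $p\ge8s/m$. For uniform $\theta$ and $z\in L$, the value $u_\theta(z)$ has mean $u(z)$ and variance at most $1/(4M^2)$. Hence some fixed $\theta_0$ has $\mse(u_{\theta_0})\le\mse(u)+p/(4M^2)$.

Except with probability $e^{-s}$, the number $\ell$ of samples in $L$ is at least $mp/2$. Condition on which samples these are. They are then i.i.d.\ from $P(\cdot\mid Z\in L)$. For $z\in L$,
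\[
(u_\theta(z)-y)^2-(u_0(z)-y)^2=\Delta(z,y)\,\mathbf 1[\mathrm{frac}(Mu(z))\ge1-\theta],
\]
where $\Delta$ does not depend on $\theta$ and $|\Delta|\le2/M$. Let $W$ be the supremum over $\theta$ of the absolute difference between the empirical and true means of the right side, given $Z\in L$.

Symmetrize, and sort the samples by decreasing $\mathrm{frac}(Mu(z_i))$. The supremum is then bounded by a maximal partial sum of independently signed terms, so Doob's $L^2$ inequality gives
\[
\E W\le\frac2\ell\cdot2\sqrt\ell\cdot\frac2M=\frac8{M\sqrt\ell}.
\]
Changing one sample changes $W$ by at most $4/(M\ell)$. By McDiarmid's inequality, $W\le(8+\sqrt{8s})/(M\sqrt\ell)\le11\sqrt{s/\ell}/M$ except with probability $e^{-s}$. The empirical minimizer $\hat\theta$ then satisfies
\[
\mse(u_{\hat\theta})-\mse(u_{\theta_0})\le2pW\le32\sqrt{\frac p{M^2}\cdot\frac sm}\le16\Big(\frac p{M^2}+\frac sm\Big).\qedhere
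\]
\end{proof}

\noindent\textbf{Step 3}: We need a bound on bin averages that makes no assumption on the bin masses. Given $m$ samples, call bin $j$ \emph{undersampled} if it receives fewer than $mp_j/2$ of them, where $p_j$ is its probability.

\begin{lemma}[Bin averages]\label{lem:bins}
Let $\bins$ have at most $D$ bins, and let $V\in[0,1]$ be a function of $(Z,Y)$. Estimate the conditional mean of $V$ in each bin by its sample average, or by any value in $[0,1]$ if the bin is empty. Let $\xi_j$ be the error in bin $j$, and let $\mu$ be the total probability of the undersampled bins. With probability at least $1-2e^{-s}$,
\[
\mu\le\frac{16(\Lambda_m(\bins)+s)}m\qquad\text{and}\qquad\sum_jp_j\xi_j^2\le\frac{18(D+s)}m .
\]
\end{lemma}

\begin{proof}
Let $A$ be a set of bins with total probability $p_A$. By Chernoff's bound for their union, all of them are undersampled with probability at most $e^{-mp_A/8}$. Summing over the possible sets of undersampled bins,
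\[
\E e^{m\mu/16}\le\sum_Ae^{-mp_A/16}=\prod_j(1+e^{-mp_j/16})\le e^{\Lambda_m(\bins)}.
\]
Markov's inequality gives the first claim except with probability $e^{-s}$.

Now condition on the bin of every sample, and let $G$ be the set of bins that are not undersampled. The errors $\xi_j$ for $j\in G$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1/(2mp_j)$. Thus $\E\exp(\frac m2\sum_{j\in G}p_j\xi_j^2)\le2^{D/2}$, and $\sum_{j\in G}p_j\xi_j^2\le(D+2s)/m$ except with probability $e^{-s}$. The other bins contribute at most $\mu$, and $\Lambda_m(\bins)\le D$.
\end{proof}

The next lemma is the standard fast rate for least squares on a segment.

\begin{lemma}[Line search]\label{lem:line}
With probability at least $1-4e^{-t}$, $\mse(h^\circ)\le\min\{\mse(a),\mse(b)\}+24t/N$.
\end{lemma}

\begin{proof}
Let $v=b-a$, let $h^*$ minimize the true MSE on the segment, and write $h^\circ=h^*+xv$ with $|x|\le1$. Put $\zeta=(Y-h^*)v$. The excess MSE of $h^\circ$ over $h^*$ is $X=x^2\E v^2-2x\E\zeta$. First-order optimality of $h^*$ gives $X\ge x^2\|v\|^2$, and optimality of $h^\circ$ gives $x^2\hat\E v^2-2x\hat\E\zeta\le0$. Both $v^2$ and $\zeta$ are bounded in absolute value by $|v|\le1$. Applying Bernstein's inequality to each,
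\[
X\le3|x|\Big(\|v\|\sqrt{\frac{2t}N}+\frac tN\Big)\le3\sqrt{\frac{2Xt}N}+\frac{3t}N\le\frac X2+\frac{12t}N.\qedhere
\]
\end{proof}

\noindent\textbf{Step 4}: This step leaves few light bins and costs $O(t/N)$.

\begin{lemma}[Merging light bins]\label{lem:light}
Suppose $J\ge1$. With probability at least $1-3e^{-t}$, we have $\mse(h_J)\le\mse(h^\circ)+Ct/N$ and $\Lambda_{m_k}(h_J)\le3K/2^J$ for all $0\le k\le J$.
\end{lemma}

\begin{proof}
Put $K'=K/2^J$. By \eqref{eq:param}, $2^J\le K^{1/8}$, so $q\ge256\,tK^{1/4}$ and $q/2^J\ge256K^{1/8}$. The function $h^\circ$ has at most $M+1\le K^{3/2}+1\le K^2$ level sets, and $\log K^2\le6K^{1/8}$. In particular $q/6\ge t+\log(M+1)$.

By Chernoff's bounds and a union bound, the following holds except with probability $e^{-t}$: every level set inside $L$ has probability at most $2q/N$, and every level set outside $L$ has probability at least $q/(2N)$. On this event
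\[
\prob(Z\in L)\le\frac{4Mq}N=\frac{1024\,tK'^2}N ,
\]
so Lemma~\ref{lem:round} with grid size $K'$ gives the MSE bound.

At most $K'+1$ level sets of $h_J$ have a value in $\{0,1/K',\dots,1\}$. Every other one is a level set of $h^\circ$ outside $L$, so its probability $p$ satisfies $m_kp/16\ge q/(32\cdot2^J)\ge8K^{1/8}\ge\log(M+1)$. These sets contribute at most $1$ to $\Lambda_{m_k}(h_J)$ in total. Hence $\Lambda_{m_k}(h_J)\le K'+2\le3K'$.
\end{proof}

\noindent\textbf{Step 5}: This is the central lemma. The loop reaches the target calibration error with no increase in MSE.

\begin{lemma}[Shrinking pays for merging]\label{lem:loop}
Suppose that $J=0$, or that $h_J$ satisfies the bounds on $\Lambda_{m_k}$ in Lemma~\ref{lem:light}. With probability at least $1-13e^{-t}$, the output $h$ satisfies $\ce(h)^2\le5000\rho$ and $\mse(h)\le\mse(h_J)$.
\end{lemma}

\begin{proof}
In round $k$, apply Theorem~\ref{thm:verify} to $h_k$ and Lemma~\ref{lem:round} to $u$, with $m=m_k$ and $s=t+k\le2^kt$. The total failure probability is at most $\sum_{k\ge0}8e^{-t-k}\le13e^{-t}$. Assume that none of these applications fails. Fix a round $k$ that is reached, put $\lambda=32^{-k}$, and use the notation of Theorem~\ref{thm:verify}. Since $h_k$ takes at most $16^kK+1$ values, we can take $D=2\cdot16^kK$.

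\textbf{Bounding the noise:} We claim that
\begin{equation}\label{eq:noise}
\lambda\|\xi\|^2\le36\rho\qquad\text{and}\qquad\nu\le174\rho .
\end{equation}
The first bound follows from $\|\xi\|^2\le18(2\cdot16^kK+2^kt)2^k/N$.

For the second, suppose first that $J=0$. Then $k=0$, $\Lambda_m(h_0)\le2K$ and $\sqrt{Ds}\le K+t$, so $\nu\le87\rho$. Now suppose $J\ge1$. Since $h_k$ is a function of $h_J$, we have $\Lambda_m(h_k)\le\Lambda_m(h_J)\le3K/2^k$. By \eqref{eq:param}, $s\le128^{-k}K$, and so $\sqrt{Ds}\le2K/2^k$. Thus $\nu\le29(3+2+1)K/N\le174\rho$.

\textbf{If the test passes:} Then $\frac34\err^2\le\est+\nu\le3174\rho$, so $\ce(h_k)^2\le5000\rho$.

\textbf{If the test fails:} Then $\frac54\err^2\ge\est-\nu\ge2826\rho$, so $\err^2\ge2000\rho\ge8\nu$. This gives $|\langle r,\xi\rangle|\le\err^2/4$. We have $\E[Y\mid h_k]-u=(1-\lambda)r-\lambda\xi$. By \eqref{eq:pyth} for the level sets of $h_k$, and then \eqref{eq:noise},
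\begin{align*}
\mse(u)-\mse(h_k)&=-\lambda(2-\lambda)\err^2-2\lambda(1-\lambda)\langle r,\xi\rangle+\lambda^2\|\xi\|^2\\
&\le-\lambda\err^2/2+36\lambda\rho\ \le\ -964\lambda\rho .
\end{align*}
If $k=0$, the output is $u=\hat y$. Its MSE is below that of $h_0$, and $\ce(u)^2\le\|\xi\|^2\le36\rho$ by \eqref{eq:pyth}.

If $k\ge1$, then $J\ge1$, so $1/K^2=K/N\le\rho$ and $s/m\le64^{-k}\rho$. Lemma~\ref{lem:round} gives
\[
\mse(h_{k-1})-\mse(u)\le17\big(256^{1-k}+64^{-k}\big)\rho\le17(32+1)\lambda\rho=561\lambda\rho .
\]
Hence $\mse(h_{k-1})\le\mse(h_k)$. So the MSE never increases from one round to the next, and each way of stopping meets the calibration bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B=1$ or $n<88t$, then \eqref{eq:mse} is trivial for $C\ge88$, and \eqref{eq:ce} follows from Hoeffding's inequality for the mean label.

Otherwise, every model built in Steps 2--5 is constant on the bins of $\bins$, so $h$ takes at most $M+1\le B$ values. Since $|g-a|\le1/M$, we can apply Lemma~\ref{lem:bins} to $V=(1+M(g-a))/2$. Together with Lemma~\ref{lem:round} for Step 2, this gives
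\begin{equation}\label{eq:ab}
\mse(a)\le\mse(g)+17\Big(\frac1{M^2}+\frac tN\Big),\qquad\|b-g_\bins\|^2\le\frac{144(M+t)}{M^2N}.
\end{equation}
Lemmas~\ref{lem:line}, \ref{lem:light} and~\ref{lem:loop} give
\begin{equation}\label{eq:final}
\mse(h)\le\min\{\mse(a),\mse(b)\}+\frac{Ct}N,\qquad\ce(h)^2\le5000\rho .
\end{equation}
The total failure probability is at most $(2+2+4+3+13)e^{-t}=\delta$.

Since $1/M^2\le256(4/B^2+t/N)$ and $N>n/88$, the first inequalities in \eqref{eq:ab} and \eqref{eq:final} prove \eqref{eq:mse}. Since $K\le\min\{B,n^{1/3}\}$, the second inequality in \eqref{eq:final} proves \eqref{eq:ce} for the last two terms of the minimum.

It remains to show $\ce(h)^2\le\gamma^2+Ct/N$, where $\gamma=\ce(g)$. This is immediate if $\gamma^2\ge5000\rho$, so assume $\gamma^2<5000\rho\le5000(M+t)/N$. By \eqref{eq:pyth}, \eqref{eq:final} and \eqref{eq:jensen},
\[
\ce(h)^2\le\|h-\eta_\bins\|^2\le\|b-\eta_\bins\|^2+\frac{Ct}N\le\big(\gamma+\|b-g_\bins\|\big)^2+\frac{Ct}N .
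\]
Finally, \eqref{eq:ab} and the bound on $\gamma$ give $2\gamma\|b-g_\bins\|+\|b-g_\bins\|^2\le C(M+t)/(MN)\le2Ct/N$.
\end{proof}

\subsection{Fitting the scaling function (Proof of Corollary~\ref{cor:family})}

\begin{proof}
It suffices to use half of the samples to find $g$ with $\mse(g)\le\inf_\G\mse+\kappa$, with probability at least $1-\delta/2$. Such a $g$ has $\ce(g)^2\le\|g-\eta\|^2\le\gamma_\G^2+\kappa$. We then apply Theorem~\ref{thm:main} to the other half with failure probability $\delta/2$, and absorb $Ct/n$ into $\kappa$.

\textbf{Case 1:} Under these assumptions, \cite[Lemma D.3]{klm} states that for each failure probability there is a constant $c$ such that the least-squares fit on $m$ samples has $\ce(g)^2\le\min_\G\ce^2+c/m$. For injective functions, differences in $\ce^2$ equal differences in MSE, so this is the required bound.

\textbf{Case 2:} Let $m=\lfloor n/4\rfloor$. We may assume $m\ge d$, since otherwise $\kappa\ge1$. We use two published results, each of which holds with probability at least $1-\delta/4$ over $m$ samples.
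\begin{itemize}
\item In a class of sets of VC dimension at most $d$, every set that agrees with a fixed member on the sample differs from that member on a set of probability at most $C(d\log(em/d)+t)/m$~\cite{behw}.
\item Given a finite set $\mathcal F$ of $[0,1]$-valued functions, the empirical star algorithm returns a convex combination of them with MSE at most $\min_{\mathcal F}\mse+C(\log|\mathcal F|+t)/m$~\cite{aud}.
\end{itemize}
By definition of pseudo-dimension, the sets $\{(z,w):w<f(z)\}$ for $f\in\G$ have VC dimension at most $d$. Pair $m$ scores $z_i$ with independent uniform $w_i\in[0,1]$. Let $\mathcal F$ contain one $f\in\G$ for each realized pattern $(\mathbf 1[w_i<f(z_i)])_{i\le m}$. Sauer's lemma gives $|\mathcal F|\le(em/d)^d$.

Fix in advance $f^*\in\G$ whose MSE is within $1/n$ of the infimum, and let $f\in\mathcal F$ have the same pattern. The two corresponding sets differ with probability $\E|f(Z)-f^*(Z)|$, which the first result bounds. Also $\mse(f)\le\mse(f^*)+2\E|f(Z)-f^*(Z)|$. Running the star algorithm on $\mathcal F$ with $m$ fresh samples gives the required $g$.
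\end{proof}

\section{Proofs for Section~\ref{sec:verify}}\label{app:verify}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Apply Lemma~\ref{lem:bins} to the level sets of $h$ with $V=Y$. Except with probability $2e^{-s}$, this gives the bound on $\|\xi\|^2$ and $\mu\le16(\Lambda_m(h)+s)/m$.

\textbf{The cross term:} Write $\langle r,\xi\rangle=\sum_jp_jr_j\xi_j$. The undersampled bins contribute at most $\mu$ in absolute value. Given the bin of every sample, the sum over the other bins is centered and sub-Gaussian, with variance proxy at most $\sum_jp_j^2r_j^2/(2mp_j)=\err^2/(2m)$. Except with probability $2e^{-s}$, its absolute value is at most $\err\sqrt{s/m}\le\err^2/8+2s/m$. Therefore
\begin{equation}\label{eq:cross}
|\langle r,\xi\rangle|\le\frac{\err^2}8+\frac{18(\Lambda_m(h)+s)}m ,
\end{equation}
which implies the second claim.

\textbf{The estimator:} Condition on the first batch, and let $X=(Y-h)(\hat y-h)$. Then $\E X=\langle r,r+\xi\rangle=\err^2+\langle r,\xi\rangle$ and $|X|\le|r+\xi|\le1$. By Bernstein's inequality, except with probability $2e^{-s}$,
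\[
|\est-\E X|\le(\err+\|\xi\|)\sqrt{\frac{2s}m}+\frac sm\le\frac{\err^2}8+\frac{6\sqrt{Ds}+11s}m .
\]
Adding \eqref{eq:cross} gives the third claim. The total failure probability is at most $6e^{-s}$.
\end{proof}

\end{document}
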